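\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sm}{\mathbb{S}^m}

\begin{document}

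\title[Quantitative universal approximation by random feature models]{Quantitative universal approximation by Banach space-valued random feature models: direct and converse theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neufeld and Schmocker showed that random feature models with values in a separable Banach space are universal if the feature maps are continuous and span a dense subspace, and the initialization has full support. They also obtained the Monte Carlo rate on a Barron space. We replace these results by two-sided ones. For measurable feature maps and an arbitrary initialization, we identify the closure of the models and the exact exponential decay of the probability that a given accuracy is missed. In every Banach space of non-trivial type, we then give a necessary and sufficient condition for convergence at a prescribed rate with bounded readouts. The rate may have any polynomial order. When the condition holds, the regularized error of every element of the Banach space is equivalent to a $K$-functional, without logarithmic loss.

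As applications, we find the exact order of the error of each individual function, now with unrestricted readouts, for random Mat\'ern features in $L^r$, for random Fourier features in polynomially weighted Sobolev spaces, and for random ReLU$^k$ networks on $\R^m$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{random feature model} is a linear combination of features whose parameters are drawn at random and then frozen. The architecture became popular through the work of Rahimi and Recht \cite{RR07,RR08}, and the universality of particular instances has been studied in \cite{SGT,GGO,Darges}, among others. Neufeld and Schmocker \cite{NS} placed the subject in an arbitrary separable Banach space $X$. Their main theorem \cite[Theorem~3.2]{NS} says that the models are dense in the Bochner space over $X$ if the feature maps are continuous, their ranges span a dense subspace, and the initialization has full support. If $X$ has type $t$, they also prove the rate $N^{-(1-1/\min(r,t))}$ for $N$ features on a Barron space with integrability exponent $r$ \cite[Theorem~4.5]{NS}.

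Both proofs use Monte Carlo averages, and trained readouts can do better. In Hilbert spaces, Bach \cite{Bach} obtained rates governed by the spectrum of the feature covariance, at the price of logarithmic oversampling; see \cite{MY,CLP} for recent extensions. For ReLU$^k$ networks on a bounded domain in $\R^m$, Liu, Mao, and Xu \cite{LMX} proved the $L^2$-rate $(N/\ln N)^{-s/m}$ on $H^s$, where $s=k+(m+1)/2$; see also \cite{BGG}. He and Tian \cite{HT} removed the logarithm by adding a deterministic grid of neurons. Saturation and inverse theorems are known for deterministic quasi-uniform parameters on the sphere \cite{MX,LMSX}.

The first contribution of this paper is a sharp form of the \emph{universal approximation theorem} (Theorem~\ref{ThmUAT}). It needs neither continuity nor full support, gives a necessary and sufficient condition, and determines the exponential rate of the failure probability.

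The second and main contribution is a \emph{quantitative universal approximation theorem} (Theorem~\ref{ThmMain}), valid whenever $X$ has type $t>1$. Let $K_N(x,\tau)$ be the least value of ``error plus $\tau$ times the size of the readout'' that $N$ random features achieve for a target $x$. Let $K(x,\tau)$ be the same quantity for infinitely many features. We characterize the regular sequences $(\tau_N)$ for which
\[
\E[K_N(x,\tau)]\asymp K(x,\tau)\qquad\text{for all }x\in X\text{ and all }\tau\ge\tau_N .
\]
Roughly speaking, Barron elements can be approximated by trained models exactly when untrained Monte Carlo sums can be approximated equally well by Barron elements. The rate of \cite{NS} always satisfies this condition. In many cases much faster rates do.

The third contribution consists of \emph{exact approximation rates} for concrete models, for every target and with no restriction on the readouts. For example, random Fourier features in Sobolev spaces with weight $(1+\|u\|^2)^{-s}$, $s>m/2$, converge on regular targets at the rate $N^{-s/m}$, where \cite{NS} gives $N^{-1/2}$, and no non-zero function is approximated faster. For ReLU$^k$ networks with i.i.d.\ parameters, the error of each non-polynomial function is equivalent to a modulus of smoothness.

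Several ideas in the proofs have a history. Sampling only the remainder of a previous approximation underlies \cite{Mak,HH,SX,HT}, and it is iterated over many levels in \cite{Krieg}. In dual form, our condition bounds a localized empirical process, as in \cite{BBM}. The duality between random features and sampling is developed in \cite{Bach,CLW}. Our converse combines the projection method of H\'ajek \cite{Hajek} with a theorem of Pisier \cite{Pisier}. The multipliers in Lemma~\ref{LemLocal} resemble the correctors used for perforated domains \cite{CM}.

\subsection{Outline}
Section~\ref{SecRFL} describes the models. Section~\ref{SecUAT} contains the general theorems and Section~\ref{SecAR} the rates derived from them. The proofs follow in Sections~\ref{SecP3} and~\ref{SecP4}.

\subsection{Notation}
For a scalar or vector-valued random variable $Z$ we put $\|Z\|_\nu:=\E[\|Z\|^\nu]^{1/\nu}$. The exponent conjugate to $r\in(1,\infty)$ is always denoted by $q$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $N$, $\tau$, or the target. They may depend on the dimension.

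A Banach space has \emph{type} $t\in[1,2]$ if $\E\|\sum_n\epsilon_nx_n\|^t\le C\sum_n\|x_n\|^t$ for all finite families $(x_n)$ and independent uniform signs $\epsilon_n$. Type $t$ implies all smaller types. It passes to finite direct sums and, with the same constant, to subspaces and quotients. If $X$ has type $t$, then $L^r(\mu;X)$ has type $\min(r,t)$. See \cite[Chapter~9]{LT}.

We write $H^{s,q}(\R^m)$ for the Bessel potential space, $H^s:=H^{s,2}$, and $w_s(u):=(1+\|u\|^2)^{-s}$. The space $W^{k,p}(U,w)$ carries the norm $(\sum_{|\gamma|\le k}\int_U|\partial_\gamma f|^pw\,du)^{1/p}$. A measurable function $\Lambda:\R^m\to(0,\infty)$ is \emph{moderate} if $\Lambda(\vartheta)\le C\Lambda(\vartheta')$ whenever $\|\vartheta-\vartheta'\|\le1$. Moderate probability densities are bounded. The Student densities used in \cite{NS} are moderate.

\section{Random feature learning}\label{SecRFL}

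Let $X$ be a separable Banach space over $\K\in\{\R,\mathbb C\}$. Let $(\theta_n)_{n\in\N}$ be i.i.d.\ random variables on $(\Omega,\mathcal F,\PP)$ with law $\mu$ on a measurable space $\Theta$, and let $\mathcal F_\theta$ be the $\sigma$-algebra they generate. We fix measurable feature maps $g_1,\dots,g_e:\Theta\to X$ and abbreviate
\[
g(\vartheta)c:=\sum_{i=1}^ec_ig_i(\vartheta)\quad(c\in\K^e),\qquad \xi\circ g:=(\xi(g_i(\cdot)))_{i\le e}\quad(\xi\in X^*).
\]

\begin{definition}
Put $V_N:=\linspan\{g_i(\theta_n):i\le e,\ n\le N\}$. A \emph{random feature model} with $N$ features is a random element $\frac1N\sum_{n=1}^Ng(\theta_n)c_n$ of $V_N$ with $\mathcal F_\theta$-measurable \emph{readouts} $c_n\in\K^e$.
\end{definition}

For the quantitative results we need the following setting.

\begin{assumption}\label{Ass}
The space $X$ has type $t>1$, the feature maps are bounded, and $r\in(1,\infty)$.
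\end{assumption}

The conditions $t,r>1$ are those under which the bound of \cite[Theorem~4.5]{NS} tends to zero. Boundedness is a normalization, because multiplying $g$ by a positive function does not change $V_N$. For $y\in L^r(\mu):=L^r(\mu;\K^e)$ we define
\[
Ty:=\int_\Theta g(\vartheta)y(\vartheta)\,\mu(d\vartheta),\qquad T_Ny:=\frac1N\sum_{n=1}^Ng(\theta_n)y(\theta_n).
\]
We call the range of $T$ the \emph{Barron space}. For $\K=\R$ and one normalized feature map it is the space $\mathbb B^r_{\mathcal G,\theta}(X)$ of \cite{NS}.

\begin{definition}
For $x\in X$ and $\tau\ge0$ let
\begin{align*}
K(x,\tau)&:=\inf_{y}\Big\{\|x-Ty\|_X+\tau\|y\|_{L^r(\mu)}\Big\},\\
K_N(x,\tau)&:=\inf_{c_1,\dots,c_N}\Big\{\Big\|x-\frac1N\sum_{n=1}^Ng(\theta_n)c_n\Big\|_X+\tau\Big(\frac1N\sum_{n=1}^N\|c_n\|^r\Big)^{1/r}\Big\},\\
M_N(x,\tau)&:=\inf_y\Big\{\|x-Ty\|_X+\tau\|y\|_{L^r(\mu)}+\big\|K(T_Ny-Ty,\tau)\big\|_r\Big\}.
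\end{align*}
\end{definition}

The random variable $K_N(x,\tau)\ge\dist(x,V_N)$ is the regularized error after training. The number $M_N(x,\tau)$ involves no training on the sample. It measures the error of the plain Monte Carlo sum $T_Ny$, but in the weaker norm $K(\cdot,\tau)$. Note that
\begin{equation}\label{EqK}
\min(1,\tau/\|T\|)\,\|x\|_X\le K(x,\tau)\le\|x\|_X,\qquad K(x,a\tau)\le\max(1,a)K(x,\tau).
\end{equation}
All infima over readouts may be restricted to a countable dense set. They are therefore measurable, and almost optimal readouts can be chosen measurably.

\section{Universal approximation}\label{SecUAT}

The first result holds in every separable Banach space. Let
\[
X_\mu:=\{x\in X:\ \xi(x)=0\text{ for all }\xi\in X^*\text{ with }\xi\circ g=0\ \mu\text{-a.e.}\}.
\]
For a non-empty compact set $A\subset X$ and $\varepsilon>0$ put, with $\sup\emptyset:=0$,
\[
\pi(A,\varepsilon):=\sup\Big\{\mu(\xi\circ g=0):\ \|\xi\|_{X^*}\le1,\ \max_{x\in A}|\xi(x)|\ge\varepsilon\Big\}.
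\]

\begin{theorem}[Universal approximation]\label{ThmUAT}
\leavevmode
\begin{enumerate}
\item Almost surely, the closure of $\bigcup_NV_N$ equals $X_\mu$. For $r\in[1,\infty)$, an element $F\in L^r(\Omega,\mathcal F_\theta,\PP;X)$ is an $L^r$-limit of random feature models if and only if $F\in X_\mu$ almost surely.
\item For all $A$ and $\varepsilon$ as above,
\[
\lim_{N\to\infty}\PP\Big[\max_{x\in A}\dist(x,V_N)\ge\varepsilon\Big]^{1/N}=\pi(A,\varepsilon).
\]
If $A\subset X_\mu$, then $\pi(A,\varepsilon)<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For continuous feature maps and full support, $\xi\circ g$ vanishes a.e.\ only if it vanishes identically. Then $X_\mu$ is the closed span of all features. The models of \cite{NS} use one map per parameter $\theta_n$, taken from a possibly infinite family. By separability, countably many of these maps already span a dense subspace. Assign each of them to infinitely many indices, and apply the first assertion of (i) to each map separately. The sampled features then span a dense subspace almost surely, and the proof of the second assertion yields \cite[Theorem~3.2]{NS}.
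\end{remark}

We turn to quantitative statements. The following lower bound holds for every target and every law $\mu$.

\begin{proposition}[Converse inequality]\label{PropConv}
Under Assumption~\ref{Ass}, we have for all $x\in X$, $N\in\N$, and $\tau>0$ that
\[
K(x,\tau)\le M_N(x,\tau)\le C\,\|K_N(x,\tau)\|_r .
\]
\end{proposition}

A non-increasing sequence $(\tau_N)\subset(0,\infty)$ is called \emph{regular} if $\tau_N\le D\tau_{2N}$ for some $D\ge2$ and all $N$. Every sequence $N^{-\alpha}$ with $\alpha>0$ is regular.

\begin{theorem}[Quantitative universal approximation]\label{ThmMain}
Let Assumption~\ref{Ass} hold and let $(\tau_N)$ be regular. Then the following are equivalent.
\begin{enumerate}
\item $\|K_N(x,\tau)\|_r\asymp K(x,\tau)$ for all $x\in X$, $N\in\N$, and $\tau\ge\tau_N$.
\item $\|K_N(Ty,\tau_N)\|_r\lesssim\tau_N\|y\|_{L^r(\mu)}$ for all $y\in L^r(\mu)$ and $N\in\N$.
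\item $M_N(Ty,\tau_N)\lesssim\tau_N\|y\|_{L^r(\mu)}$ for all $y\in L^r(\mu)$ and $N\in\N$.
\end{enumerate}
In this case, {\upshape(i)} holds with $\|\cdot\|_\nu$ in place of $\|\cdot\|_r$ for every $\nu\in[1,\infty)$. In particular,
\begin{equation}\label{EqMain}
\E\big[\dist(x,V_N)^\nu\big]^{1/\nu}\le C_\nu\,K(x,\tau_N)\qquad\text{for all }x\in X,\ N\in\N.
\end{equation}
\end{theorem}

Statement (ii) says that Barron elements are approximated at the rate $\tau_N$ by models with bounded readouts. By the Hahn--Banach theorem, the range of $T$ is dense in $X_\mu$. Hence $K(x,\tau)\to0$ as $\tau\to0$ exactly for $x\in X_\mu$, and \eqref{EqMain} attaches a rate to every element that can be approximated at all.

\begin{remark}
Condition (iii) follows from
\begin{equation}\label{EqSuff}
\big\|K(T_Ny-Ty,\tau_N)\big\|_r\lesssim\tau_N\|y\|_{L^r(\mu)}.
\end{equation}
The crude bound $K(\cdot,\tau)\le\|\cdot\|_X$ gives \eqref{EqSuff} with $\tau_N=N^{-(1-1/\min(r,t))}$, the rate of \cite[Theorem~4.5]{NS}.

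If $X$ is a Hilbert space, $r=2$, and $e=1$, then $K(x,\tau)^2\asymp\tau^2\langle x,(TT^*+\tau^2)^{-1}x\rangle$. Computing the variance of $T_Ny$ in this quadratic form gives
\[
M_N(x,\tau)^2\asymp\inf_y\Big\{\|x-Ty\|_X^2+\tau^2\int|y|^2\Big(1+\frac{\ell_\tau}N\Big)d\mu\Big\},
\]
where $\ell_\tau:=\langle g,(TT^*+\tau^2)^{-1}g\rangle$ is the leverage score of \cite{Bach}. So (iii) is then an explicit deterministic condition. It holds if $\sup\ell_{\tau_N}\lesssim N$, whereas \cite{Bach,MY} need an additional logarithmic factor in $N$. Those papers treat a whole ball of targets on a single event, while \eqref{EqMain}, like \cite{NS}, concerns each target separately.
\end{remark}

\section{Approximation rates}\label{SecAR}

We first note that, with optimal readouts, no element converges as slowly as the bound of \cite[Theorem~4.5]{NS}.

\begin{corollary}\label{CorLittle}
Let $X$ have type $t\in[1,2]$, let $r\in[1,\infty)$, and let $x=\int g(\vartheta)y(\vartheta)\mu(d\vartheta)$ with $gy\in L^r(\mu;X)$. Then $\|\dist(x,V_N)\|_r=o\big(N^{-(1-1/\min(r,t))}\big)$.
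\end{corollary}

The exponent improves as soon as a single feature has some regularity on the Barron scale.

\begin{corollary}[Approximation rates]\label{CorEta}
Let Assumption~\ref{Ass} hold with $t\le r$. Suppose that $K(g_i(\vartheta),\tau)\le C\tau^\eta$ for some $\eta\in[0,1)$ and all $i,\vartheta,\tau$. Then all conclusions of Theorem~\ref{ThmMain} hold with
\[
\tau_N=N^{-\alpha},\qquad\alpha=\frac{1-1/t}{1-\eta}.
\]
\end{corollary}

In Hilbert spaces, this hypothesis is the embedding condition known from kernel regression \cite{FS}. In general it follows from smoothness in the parameter. We write $\Delta_z^l$ for the $l$-th forward difference with step $z$.

\begin{corollary}[Approximation rates]\label{CorSmooth}
Let $X$ have type $t>1$, let $\Theta=\R^m$, and let $\mu$ have a moderate density $p_\theta$. Suppose that for some $l\in\N$, $\sigma>0$, and moderate $\Lambda$,
\[
\|g_i(\vartheta)\|_X\le\Lambda(\vartheta),\qquad\|\Delta^l_zg_i(\vartheta)\|_X\le\Lambda(\vartheta)\|z\|^\sigma\qquad(\vartheta\in\R^m,\ \|z\|\le1,\ i\le e).
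\]
Put $\alpha:=1-\frac1t+\frac\sigma m$. Then, for all $x\in X$ and $\nu\in[1,\infty)$,
\[
\|\dist(x,V_N)\|_\nu\lesssim\inf_v\Big\{\Big\|x-\int g(\vartheta)v(\vartheta)d\vartheta\Big\|_X+N^{-\alpha}\|\Lambda p_\theta^{-\alpha}v\|_{L^t(\R^m)}\Big\}.
\]
\end{corollary}

The same exponent occurs in \cite{HH,SX}, where the parameters may be chosen. Here they are i.i.d.\ on a non-compact space.

For the following class of features, large readouts bring no advantage, so that we obtain the order of $\dist(x,V_N)$ itself.

\begin{theorem}[Exact rates]\label{ThmSob}
Let $e=1$, $\Theta=\R^m$, $r\in(1,\infty)$, and $s>m/q$, and let $\mu$ have a moderate density $p_\theta$. Suppose that $\xi\mapsto\xi\circ g$ is an isomorphism from $X^*$ onto $H^{s,q}(\R^m)$, viewed as a space of continuous functions. Then, for all $x\in X$ and $\nu\in[1,\infty)$,
\begin{equation}\label{EqSob}
\|\dist(x,V_N)\|_\nu\asymp\inf_v\Big\{\Big\|x-\int g(\vartheta)v(\vartheta)d\vartheta\Big\|_X+N^{-s/m}\|p_\theta^{-s/m}v\|_{L^r(\R^m)}\Big\}.
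\end{equation}
Both sides are $\gtrsim N^{-s/m}\|x\|_X$.
\end{theorem}

For instance, the hypothesis holds by the definition of $H^{s,q}$ if $X=L^r(\R^m)$ and $g(\vartheta)$ is the translate by $\vartheta$ of the Mat\'ern (Bessel) kernel of order $s$. Optimal worst-case rates for the related problem of recovering Sobolev functions on bounded domains from i.i.d.\ samples are proved in \cite{KNS}.

\subsection{Random Fourier features}
Here $V_N$ is spanned by the functions $\exp(\mathbf i\theta_n^\top\cdot)$.

\begin{corollary}[Exact rates]\label{CorFourier}
Let $k\in\N_0$, $s>m/2$, and $X=W^{k,2}(\R^m,w_s)$ over $\mathbb C$, and let $\mu$ have a moderate density $p_\theta$. Then, for all $f\in X$ and $\nu\in[1,\infty)$,
\[
\|\dist(f,V_N)\|_\nu\asymp\inf_v\Big\{\Big\|f-\int v(\vartheta)\exp(\mathbf i\vartheta^\top\cdot)d\vartheta\Big\|_X+N^{-s/m}\big\|(1+\|\cdot\|)^kp_\theta^{-s/m}v\big\|_{L^2(\R^m)}\Big\}.
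\]
\end{corollary}

\begin{remark}
The condition $s>m/2$ says that the weight is integrable, as required in \cite[Corollary~4.9]{NS}, which gives the rate $N^{-1/2}$. For a Student initialization and any non-zero Schwartz function, Fourier inversion shows that the true order is $N^{-s/m}$.
\end{remark}

\subsection{Random neural networks}
Now $V_N$ is spanned by the neurons $\rho(a_n^\top\cdot-b_n)$, where $(a_n,b_n)\in\R^m\times\R$ are i.i.d.

\begin{example}
Let $\rho$ be the sigmoid or $\tanh$, let $(a_n,b_n)$ have a moderate density, and let $X=W^{k,p}(U,w)$ with $p\in(1,\infty)$ and a weight as in \cite{NS}. If $\int_U(1+\|u\|)^{lp}w\,du<\infty$, then the derivatives of a neuron in $(a,b)$ up to order $l$ have norm at most $C(1+\|a\|)^k$. Corollary~\ref{CorSmooth} applies with $\sigma=l$ and gives
\[
\alpha=1-\frac1{\min(2,p)}+\frac l{m+1}.
\]
For targets whose integral representation decays fast enough, the last summand is the gain over \cite[Corollary~4.21]{NS}.
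\end{example}

For $\rho=\max(\cdot,0)^k$ with $k\in\N$ we obtain the exact order. Put $s:=k+(m+1)/2$, and let $\mathcal P_k$ be the space of polynomials on $\R^m$ of degree at most $k$. Lift $f\in L^2(\R^m,w_s)$ to the sphere $\Sm\subset\R^{m+1}$ by
\[
f^\sharp(z):=\sgn(z_{m+1})\,z_{m+1}^k\,f\Big(\frac{z_1}{z_{m+1}},\dots,\frac{z_m}{z_{m+1}}\Big).
\]
With $\Pi_\ell$ the projection onto the spherical harmonics of degree $\ell$, define the modulus of smoothness
\[
\omega_s(f,h)^2:=\min_{P\in\mathcal P_k}\sum_{\ell\ge0}\min\{1,h(1+\ell)\}^{2s}\,\|\Pi_\ell(f-P)^\sharp\|^2_{L^2(\Sm)}.
\]

\begin{theorem}[Exact rates]\label{ThmReLU}
Let $\rho=\max(\cdot,0)^k$ and $\nu\in[1,\infty)$. Suppose that $(a_1,-b_1)/\|(a_1,b_1)\|$ has a density on $\Sm$ that is bounded above and away from zero, as it does for a standard Gaussian initialization.
\begin{enumerate}
\item For every $f\in X:=L^2(\R^m,w_s)$ we have $\|\dist(f,V_N+\mathcal P_k)\|_\nu\asymp\omega_s(f,N^{-1/m})$ and
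\[
\omega_s(f,N^{-1/m})\lesssim\|\dist(f,V_N)\|_\nu\lesssim\omega_s(f,N^{-1/m})+N^{-s/m}\|f\|_X.
\]
\item If $U\subset\R^m$ is a bounded Lipschitz domain, $j\in\{0,\dots,k\}$, and $j\le\beta\le s$, then every $f\in H^\beta(U)$ satisfies
\[
\|\dist_{H^j(U)}(f,V_N)\|_\nu\lesssim N^{-(\beta-j)/m}\|f\|_{H^\beta(U)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\omega_s(f,h)\gtrsim h^s\dist(f,\mathcal P_k)$ for $h\le1$, the two bounds in (i) have the same order for each $f\notin\mathcal P_k$. No such function is approximated faster than $N^{-1/2-(2k+1)/(2m)}$. In contrast to \cite{MX,LMSX}, the parameters are not separated. Part (ii) removes the logarithm from the rate of \cite{LMX} for each target, without the deterministic neurons of \cite{HT}. We do not prove a lower bound for individual functions on bounded domains.
\end{remark}

\section{Proof of results in Section~\ref{SecUAT}}\label{SecP3}

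\subsection{Proof of Theorem~\ref{ThmUAT}}

\begin{proof}
We begin with (ii). Bounded weak$^*$ convergent sequences converge uniformly on $A$. Hence
\[
B:=\{\xi\in X^*:\|\xi\|\le1,\ \max_A|\xi|\ge\varepsilon\}
\]
is compact and metrizable in the weak$^*$ topology. By the Hahn--Banach theorem, the event in (ii) occurs if and only if some $\xi\in B$ satisfies $(\xi\circ g)(\theta_n)=0$ for all $n\le N$. Its probability is thus at least $\pi(A,\varepsilon)^N$.

For closed $O\subset B$ let $Z(O):=\{\vartheta:\min_{\xi\in O}\|(\xi\circ g)(\vartheta)\|=0\}$. This set is measurable, because the minimum is an infimum over a countable dense subset. If closed balls $O_j$ shrink to $\{\xi\}$, then $Z(O_j)$ decreases to $\{\xi\circ g=0\}$. Given $\delta>0$, we can therefore cover $B$ by finitely many closed balls $O$ with $\mu(Z(O))\le\pi(A,\varepsilon)+\delta$. On the event in (ii), all of $\theta_1,\dots,\theta_N$ lie in one of these sets $Z(O)$. So its probability is at most $C_\delta(\pi(A,\varepsilon)+\delta)^N$, which proves the formula for the limit. If $A\subset X_\mu$, then $\mu(\xi\circ g=0)<1$ for each $\xi\in B$. A finite cover by balls with $\mu(Z(O))<1$ then gives $\pi(A,\varepsilon)<1$.

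Applying (ii) to the points of a countable dense subset of $X_\mu$, we see that $X_\mu$ lies almost surely in the closure of $\bigcup_NV_N$. By the Lindel\"of property, $X_\mu$ is the intersection of the kernels of countably many $\xi$ with $\xi\circ g=0$ a.e. Hence $V_N\subset X_\mu$ for all $N$ almost surely. This proves the first assertion of (i) and the necessity in the second. If $F\in X_\mu$ almost surely, then $\|\dist(F,V_N)\|_r\to0$ by dominated convergence, and it remains to choose almost optimal readouts measurably.
\end{proof}

\subsection{Proof of Proposition~\ref{PropConv}}
We use the following theorem of Pisier \cite{Pisier}; see also \cite[Chapter~14]{MS}. \emph{If $Y$ is a complex Banach space of type greater than one, then there are $\varphi\in(0,\pi/2)$ and $M<\infty$ such that, for every finite family of commuting projections $P_1,\dots,P_N$ on $Y$ of norm at most one,}
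\begin{equation}\label{EqPisier}
S(z):=\prod_{n=1}^N\big(P_n+\exp(-z)(I-P_n)\big)\quad\text{\emph{satisfies}}\quad\|S(z)\|\le M\quad\text{\emph{for} }|\arg z|\le\varphi.
\end{equation}

\begin{lemma}\label{LemHajek}
Let $E$ be a Banach space of type greater than one and let $r\in(1,\infty)$. For an $E$-valued function $F$ of $(\theta_1,\dots,\theta_N)$ with $\|F\|_r<\infty$, put $HF:=\sum_{n=1}^N(\E[F|\theta_n]-\E F)$. Then $\|HF\|_r\le C\|F\|_r$ with $C$ independent of $N$.
\end{lemma}

\begin{proof}
After complexifying $E$, apply \eqref{EqPisier} to $Y=L^r(\mu^{\otimes\N};E)$, where $P_n$ integrates out the $n$-th variable. The operator $S(z)$ is a polynomial in $\exp(-z)$ whose linear coefficient acts on $F$ as $H$. With $a:=\pi/\tan\varphi$ we obtain
\[
HF=\frac1{2\pi}\int_{-\pi}^\pi\exp(a+\mathbf ib)\,S(a+\mathbf ib)F\,db,
\]
and hence $\|HF\|_r\le M\exp(a)\|F\|_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropConv}]
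The first inequality is trivial. For the second we may assume $x\ne0$, so that $K_N(x,\tau)>0$. Choose readouts $c_n$, measurable in $(\theta_1,\dots,\theta_N)$, for which the expression defining $K_N(x,\tau)$ is at most $2K_N(x,\tau)$. This expression is convex in the readouts and invariant under simultaneous permutations of parameters and readouts. After averaging over permutations we may thus assume that
\[
c_n=c\big(\theta_n;(\theta_j)_{j\ne n}\big),
\]
where $c$ is symmetric in its last $N-1$ variables. Let $W:=x-\frac1N\sum_ng(\theta_n)c_n$. Then
\begin{equation}\label{EqW}
\|W\|_r+\tau\|c_1\|_r\le4\|K_N(x,\tau)\|_r .
\end{equation}
Define
\[
y(\vartheta):=\E\,c(\vartheta;\theta_2,\dots,\theta_N),\qquad z_{\vartheta'}(\vartheta):=\E\,c(\vartheta;\vartheta',\theta_3,\dots,\theta_N)-y(\vartheta),
\]
with $z:=0$ if $N=1$. We have $\E W=x-Ty$, so Jensen's inequality gives
\begin{equation}\label{EqJensen}
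\|x-Ty\|_X\le\|W\|_r,\qquad\|y\|_{L^r(\mu)}\le\|c_1\|_r .
\end{equation}
Moreover, $\E[g(\theta_n)c_n|\theta_n]=g(\theta_n)y(\theta_n)$, and $\E[g(\theta_j)c_j|\theta_n]=T(y+z_{\theta_n})$ for $j\ne n$. Summation yields the identity
\begin{equation}\label{EqId}
T_Ny-Ty=-HW-T\bar z,\qquad\text{where }\ \bar z:=\frac1N\sum_{j=1}^N\sum_{n\ne j}z_{\theta_n}.
\end{equation}
For fixed $j$ and $\vartheta$, the sum $\sum_{n\ne j}z_{\theta_n}(\vartheta)$ is the image under $H$ of $c(\vartheta;(\theta_n)_{n\ne j})$. Apply Lemma~\ref{LemHajek} with $E=\K^e$, integrate the $r$-th power over $\vartheta$, and average over $j$. This gives $\E\|\bar z\|^r_{L^r(\mu)}\le C\|c_1\|_r^r$. By \eqref{EqId},
\[
K(T_Ny-Ty,\tau)\le\|HW\|_X+\tau\|\bar z\|_{L^r(\mu)} .
\]
By Lemma~\ref{LemHajek} with $E=X$, the right-hand side has $L^r$-norm at most $C(\|W\|_r+\tau\|c_1\|_r)$. Together with \eqref{EqW} and \eqref{EqJensen}, this proves the claim.
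\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain}}
We need the standard Monte Carlo inequality, which also underlies \cite[Theorem~4.5]{NS}.

\begin{lemma}\label{LemMC}
Let $E$ have type $t\le r$ and let $Z_1,\dots,Z_L$ be i.i.d.\ in $L^r(\Omega;E)$. Then
\[
\Big\|\frac1L\sum_{l=1}^LZ_l-\E Z_1\Big\|_r\le CL^{1/t-1}\|Z_1\|_r,
\]
where $C$ depends only on $r$, $t$, and the type constant.
\end{lemma}

\begin{proof}
By symmetrization, the left-hand side is at most $\frac2L\|\sum_l\epsilon_lZ_l\|_r$. Kahane's inequality and the type inequality, applied conditionally on the $Z_l$, bound this by $\frac CL\|(\sum_l\|Z_l\|_E^t)^{1/t}\|_r$; see \cite[Lemma~6.3, Theorem~4.7]{LT}. Minkowski's inequality in $L^{r/t}$ finishes the proof.
\end{proof}

Under Assumption~\ref{Ass} we may decrease $t$ so that $1<t\le r$. For $\tau>0$, the space $(X,K(\cdot,\tau))$ is the quotient of $X\oplus_1L^r(\mu)$ under $(x,y)\mapsto x+Ty/\tau$. Hence \emph{Lemma~\ref{LemMC} holds for the norm $K(\cdot,\tau)$ with a constant independent of $\tau$.}

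\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Since $K(Ty,\tau)\le\tau\|y\|_{L^r(\mu)}$, (i) implies (ii). By Proposition~\ref{PropConv}, (ii) implies (iii), and the lower bound in (i) always holds. Assume now (iii). With $\gamma:=\log_2D\ge1$, regularity gives
\begin{equation}\label{EqReg}
\tau_n\le D(N/n)^\gamma\tau_N\qquad(1\le n\le N).
\end{equation}

\emph{Step 1: A recursion.} Fix $\lambda>0$; no constant below depends on it. Define
\[
d_n(x):=\inf_{c_1,\dots,c_n}\Big\{\Big\|x-\sum_{i=1}^ng(\theta_i)c_i\Big\|_X+\lambda\Big(\sum_{i=1}^n\|c_i\|^r\Big)^{1/r}\Big\},\qquad R_n:=\sup_{\|y\|_{L^r(\mu)}\le1}\|d_n(Ty)\|_r .
\]
Each $d_n$ is a random seminorm with $d_{n+1}\le d_n\le\|\cdot\|_X$. Thus $R_{n+1}\le R_n\le\|T\|$ and
\begin{equation}\label{EqdK}
\|d_n(x)\|_r\le K(x,R_n)\qquad(x\in X).
\end{equation}
Let $L,b\in\N$, $n:=Lb$, and $\|y\|_{L^r(\mu)}\le1$. By (iii) there is $y'$ with
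\[
\|Ty-Ty'\|_X+\tau_b\|y'\|_{L^r(\mu)}+\|K(T_by'-Ty',\tau_b)\|_r\le C_0\tau_b .
\]
The sum $G:=\frac1n\sum_{i=n+1}^{2n}g(\theta_i)y'(\theta_i)$ is an average of $L$ independent copies of $T_by'$. By Lemma~\ref{LemMC}, applied to the centered copies,
\[
\|K(G-Ty',\tau_b)\|_r\le CL^{1/t-1}C_0\tau_b\le\frac{\tau_b}{2D},
\]
where we fix $L$ large enough, independently of $b$. We use the parameters $\theta_{n+1},\dots,\theta_{2n}$ for $G$ and the first $n$ parameters to correct its error:
\[
d_{2n}(Ty)\le\|Ty-Ty'\|_X+d_n(Ty'-G)+\frac\lambda n\Big(\sum_{i=n+1}^{2n}\|y'(\theta_i)\|^r\Big)^{1/r}.
\]
The last term has $L^r$-norm at most $C_0\lambda b^{-1/q}$. Since $G$ is independent of $d_n$, Fubini's theorem, \eqref{EqdK}, and \eqref{EqK} give
\[
\|d_n(Ty'-G)\|_r\le\|K(Ty'-G,R_n)\|_r\le\max\Big(1,\frac{R_n}{\tau_b}\Big)\frac{\tau_b}{2D}\le\frac{\tau_b+R_n}{2D}.
\]
Taking the supremum over $y$, we arrive at
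\begin{equation}\label{EqRec}
R_{2Lb}\le\frac{R_{Lb}}{2D}+(C_0+1)\big(\tau_b+\lambda b^{-1/q}\big).
\end{equation}

\emph{Step 2: Solving the recursion.} The numbers $u_j:=\tau_{2^j}+\lambda2^{-j/q}$ satisfy $u_j\le Du_{j+1}$. By \eqref{EqRec}, the ratios $B_j:=R_{L2^j}/u_j$ obey $B_{j+1}\le B_j/2+D(C_0+1)$. As $B_0\le\|T\|/\tau_1$, they are bounded. By monotonicity and \eqref{EqReg}, and by $R_n\le\|T\|$ for $n<L$, it follows that
\begin{equation}\label{EqR}
R_n\le C\big(\tau_n+\lambda n^{-1/q}\big)\qquad(n\in\N).
\end{equation}
Given $N$ and $\tau\ge\tau_N$, choose $\lambda:=\tau N^{1/q}$. Then $d_N(x)=K_N(x,\tau)$ and $R_N\le C\tau$. Hence \eqref{EqdK} and \eqref{EqK} prove (i).

\emph{Step 3: Other moments.} Keep this $\lambda$. For an integer $1\le J\le N$, choose $J$ disjoint blocks of $n:=\lfloor N/J\rfloor$ indices. Then $K_N(x,\tau)$ is at most the minimum of $J$ independent copies of $d_n(x)$. By \eqref{EqReg}, \eqref{EqdK}, and \eqref{EqR}, we have $\|d_n(x)\|_r\le CJ^\gamma K(x,\tau)$. Markov's inequality in each block gives
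\[
\PP\big[K_N(x,\tau)>2CJ^\gamma K(x,\tau)\big]\le2^{-J}.
\]
After enlarging $C$, this also holds for $J>N$, because $K_N(x,\tau)\le\|x\|_X\le CN^\gamma K(x,\tau)$ by \eqref{EqK} and \eqref{EqReg}. The upper bound follows for every moment. The lower bound for the first moment, and hence for all moments, follows from H\"older's inequality in the form
\begin{equation}\label{EqHolder}
\|Z\|_r\le\|Z\|_1^{a}\,\|Z\|_{2r}^{1-a},\qquad a=\frac1{2r-1}.
\end{equation}
Finally, \eqref{EqMain} holds because $\dist(x,V_N)\le K_N(x,\tau_N)$.
\end{proof}

\section{Proof of results in Section~\ref{SecAR}}\label{SecP4}

\subsection{Proof of Corollaries~\ref{CorLittle}--\ref{CorSmooth}}

\begin{proof}[Proof of Corollary~\ref{CorLittle}]
We may assume $t\le r$. Let $Z:=gy$, and let $\theta_0\sim\mu$ be independent of the sample. Condition on $\theta_1,\dots,\theta_N$ and apply Lemma~\ref{LemMC} in $X/V_N$ to $Z(\theta_{N+1}),\dots,Z(\theta_{2N})$. This gives
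\[
\|\dist(x,V_{2N})\|_r\le CN^{1/t-1}\|\dist(Z(\theta_0),V_N)\|_r .
\]
The last factor tends to zero by Theorem~\ref{ThmUAT}(i) and dominated convergence. Odd indices follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorEta}]
Lemma~\ref{LemMC} for the norm $K(\cdot,\tau_N)$ bounds the left-hand side of \eqref{EqSuff} by $CN^{1/t-1}\tau_N^\eta\|y\|_{L^r(\mu)}=C\tau_N\|y\|_{L^r(\mu)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorSmooth}]
Put $r:=t$ and $\beta:=\sigma/m$, so that $\alpha=\beta+1/q$. We define $T$ and $K$ with the bounded feature maps $\tilde g_i:=p_\theta^\beta g_i/\Lambda$. Then $\int gv\,d\vartheta=Ty$ for $y=\Lambda p_\theta^{-1-\beta}v$, and $\|y\|_{L^r(\mu)}=\|\Lambda p_\theta^{-\alpha}v\|_{L^t}$. So the infimum in the statement equals $K(x,N^{-\alpha})$.

Fix $\vartheta$ and $\delta\in(0,1]$. Averaging $\Delta_z^lg_i(\vartheta)$ over $\|z\|\le\delta$ produces a scalar function $v$, supported in the ball of radius $l\delta$ around $\vartheta$, with
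\[
|v|\le C\delta^{-m},\qquad\Big\|g_i(\vartheta)-\int g_i(\vartheta')v(\vartheta')d\vartheta'\Big\|_X\le\Lambda(\vartheta)\delta^\sigma .
\]
Multiply by $p_\theta(\vartheta)^\beta/\Lambda(\vartheta)$ and put $\kappa:=p_\theta(\vartheta)\delta^m$. Since $p_\theta$ and $\Lambda$ are moderate, we obtain
\[
K(\tilde g_i(\vartheta),\tau)\le\kappa^\beta+C\tau\kappa^{-1/q}
\]
for $0<\kappa\le p_\theta(\vartheta)$. For larger $\kappa$ this holds as well, since $\|\tilde g_i(\vartheta)\|_X\le p_\theta(\vartheta)^\beta$. The choice $\kappa=\tau^{1/\alpha}$ verifies the hypothesis of Corollary~\ref{CorEta} with $\eta=\beta/\alpha$, for which $(1-1/t)/(1-\eta)=\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmSob} and Corollary~\ref{CorFourier}}
Let $s>m/q$. We use three standard facts. First, $H^{s,q}$ embeds into the bounded continuous functions, and its norm is equivalent to $\|\phi\|_{L^q}+\|(-\Delta)^{s/2}\phi\|_{L^q}$. Consequently, uniformly in $0<h\le1$,
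\begin{equation}\label{EqScale}
\|\phi\|_{(h)}:=\|\phi\|_{H^{s,q}}+h^{-s}\|\phi\|_{L^q}\asymp h^{m/q-s}\|\phi(h\,\cdot)\|_{H^{s,q}} .
\end{equation}
Second, for an integer $l>s$, the space $H^{s,q}$ is a complex interpolation space between $L^q$ and $W^{l,q}$, and the same holds for the Bochner spaces $L^q(\Omega;\cdot)$ over them. For these two facts see \cite[Chapters~5 and~6]{BL}. Third, let $\zeta_j=\zeta(\cdot-j)$, $j\in\mathbb Z^m$, be a smooth partition of unity with $\zeta$ supported in $[-1,1]^m$. Then, by \cite[Theorem~2.4.7]{Tri},
\begin{equation}\label{EqLoc}
\|\phi\|^q_{H^{s,q}}\asymp\sum_j\|\zeta_j\phi\|^q_{H^{s,q}} .
\end{equation}

\begin{lemma}\label{LemLocal}
Let $0<h\le1$ and $\phi\in H^{s,q}(\R^m)$.
\begin{enumerate}
\item If $Q$ runs through the cubes of a grid of side $h$, then $\sum_Q\sup_Q|\phi|^q\le Ch^{sq-m}\|\phi\|_{(h)}^q$.
\item Let $\phi$ be supported in $[-1,1]^m$. Let $\theta_1,\dots,\theta_N$ be i.i.d.\ points in $\R^m$ whose density is at most $A/(Nh^m)$ on $[-3,3]^m$. Then there is a random smooth function $\chi$, vanishing at $\theta_1,\dots,\theta_N$, such that
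\[
\E[\chi\phi]=\phi,\qquad\E\|\chi\phi\|^q_{H^{s,q}}\le C\|\phi\|^q_{(h)} .
\]
\end{enumerate}
The constants depend only on $m$, $s$, $q$, and $A$.
\end{lemma}

\begin{proof}
For $h=1$, (i) follows from \eqref{EqLoc} and the embedding into bounded functions. The general case follows by \eqref{EqScale}.

For (ii), fix a smooth $\psi:\R^m\to[0,1]$ with $\psi(0)=1$ and compact support in the open unit ball. Let $\delta:=ch$, where $c=c(m,A)\le1$ is so small that every ball of radius $\delta$ centered in $[-2,2]^m$ has probability at most $1/(2N)$. Put
\[
\chi_0(\vartheta):=\prod_{n=1}^N\Big(1-\psi\Big(\frac{\vartheta-\theta_n}\delta\Big)\Big).
\]
For $\vartheta\in[-2,2]^m$, the number $n(\vartheta)$ of sample points within distance $\delta$ of $\vartheta$ is binomial with mean at most $1/2$. So each of its moments is bounded, and $\E\chi_0(\vartheta)\ge\PP[n(\vartheta)=0]\ge1/2$. By the product rule,
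\[
|\partial_\gamma\chi_0(\vartheta)|\le C_\gamma(1+n(\vartheta))^{|\gamma|}h^{-|\gamma|},\qquad\text{and hence}\qquad|\partial_\gamma\E\chi_0(\vartheta)|\le C_\gamma h^{-|\gamma|}.
\]
Let $\tilde\zeta\in C_c^\infty((-2,2)^m)$ equal one on $[-1,1]^m$, and set $\chi:=\tilde\zeta\chi_0/\E\chi_0$. This function vanishes at the sample points and satisfies $\E[\chi\phi]=\phi$. Moreover, $\sup_\vartheta\|\partial_\gamma\chi(\vartheta)\|_q\le C_\gamma h^{-|\gamma|}$.

By the product rule and Fubini's theorem, multiplication by $\chi(h\,\cdot)$ is therefore bounded from $L^q$ to $L^q(\Omega;L^q)$ and from $W^{l,q}$ to $L^q(\Omega;W^{l,q})$, uniformly in $h$ and $N$. By interpolation it is bounded from $H^{s,q}$ to $L^q(\Omega;H^{s,q})$. Apply this to $\phi(h\,\cdot)$ and use \eqref{EqScale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSob}]
The space $X$ embeds into $X^{**}\cong L^r(\R^m)$, so it has type greater than one. The map $g$ is bounded because $H^{s,q}$ embeds into the bounded functions. Put $\beta:=s/m-1/q>0$ and $\tau_N:=N^{-s/m}$. We define $T$, $T_N$, and $K$ with the bounded feature map $p_\theta^\beta g$. The substitution $y=p_\theta^{-1-\beta}v$ shows that the right-hand side of \eqref{EqSob} equals $K(x,\tau_N)$. By \eqref{EqK}, it is $\gtrsim\tau_N\|x\|_X$. The Hahn--Banach theorem gives
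\begin{equation}\label{EqDual}
K(x,\tau_N)=\max_{\xi\in\Xi}|\xi(x)|,\qquad\Xi:=\big\{\xi:\|\xi\|_{X^*}\le1,\ \|(Np_\theta)^{s/m}\,\xi\circ g\|_{L^q(\R^m)}\le1\big\}.
\end{equation}
Let $h_j:=\min\{1,(Np_\theta(j))^{-1/m}\}$ for $j\in\mathbb Z^m$. Since $p_\theta$ is moderate, \eqref{EqLoc} shows that
\begin{equation}\label{EqSum}
\sum_j\|\zeta_j\phi\|^q_{(h_j)}\le C\qquad\text{for }\phi=\xi\circ g,\ \xi\in\Xi .
\end{equation}

\emph{Upper bound.} Let $\mathcal Q_j$ consist of the cubes of a grid of side $h_j$ that meet the support of $\zeta_j$. Taken over all $j$, these cubes have bounded overlap, and each has $\mu(Q)\le C/N$. For $y\in L^r(\mu)$ put $Y_Q:=\sum_{n\le N}\mathbf 1_Q(\theta_n)|y(\theta_n)|$. For $\xi\in\Xi$,
\[
|\xi(T_Ny)|\le\frac CN\sum_j\sum_{Q\in\mathcal Q_j}p_\theta(j)^\beta\sup_Q|\zeta_j\phi|\;Y_Q\le CN^{-1-\beta}\Big(\sum_j\sum_{Q\in\mathcal Q_j}Y_Q^r\Big)^{1/r}.
\]
The second step uses H\"older's inequality, Lemma~\ref{LemLocal}(i), the identity $sq-m=m\beta q$, the bound $p_\theta(j)h_j^m\le1/N$, and \eqref{EqSum}.

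If $n_Q$ is the number of sample points in $Q$, then $Y_Q^r\le n_Q^{r-1}\sum_n\mathbf 1_Q(\theta_n)|y(\theta_n)|^r$. Given $\theta_n\in Q$, the variable $n_Q-1$ is binomial with bounded mean. Hence $\E Y_Q^r\le CN\int_Q|y|^rd\mu$. With \eqref{EqDual} we conclude that
\[
\|K(T_Ny,\tau_N)\|_r\le CN^{-1-\beta+1/r}\|y\|_{L^r(\mu)}=C\tau_N\|y\|_{L^r(\mu)}.
\]
As $K(Ty,\tau_N)\le\tau_N\|y\|_{L^r(\mu)}$, this proves \eqref{EqSuff}. Now \eqref{EqMain} is the upper bound.

\emph{Lower bound.} Let $\xi$ attain the maximum in \eqref{EqDual}, and let $\phi=\xi\circ g$. After a translation, Lemma~\ref{LemLocal}(ii) applies to $\zeta_j\phi$ with $h=h_j$ and gives a multiplier $\chi_j$. The function $\tilde\phi:=\sum_j\chi_j\zeta_j\phi$ vanishes at the sample points and has mean $\phi$. By \eqref{EqLoc}, the bounded overlap of the supports, and \eqref{EqSum}, we have $\E\|\tilde\phi\|^q_{H^{s,q}}\le C$. The random functional $\tilde\xi$ with $\tilde\xi\circ g=\tilde\phi$ therefore annihilates $V_N$, has mean $\xi$, and satisfies $\|\tilde\xi\|_q\le C$. Thus
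\[
K(x,\tau_N)=|\E\,\tilde\xi(x)|\le\E\big[\|\tilde\xi\|_{X^*}\dist(x,V_N)\big]\le C\|\dist(x,V_N)\|_r .
\]
The other moments follow from \eqref{EqHolder} and the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorFourier}]
Let $\Lambda(\vartheta):=(\sum_{|\gamma|\le k}\vartheta^{2\gamma})^{1/2}\asymp(1+\|\vartheta\|)^k$ and $g(\vartheta):=\exp(\mathbf i\vartheta^\top\cdot)/\Lambda(\vartheta)$. We check the hypothesis of Theorem~\ref{ThmSob} with $r=2$.

The elements of $X^*$ are the functionals $\xi(f)=\sum_{|\gamma|\le k}\int\xi_\gamma\,\partial_\gamma f\,du$ with $\xi_\gamma\in L^2(\R^m,1/w_s)$, and one can arrange that $\sum_\gamma\|\xi_\gamma\|^2=\|\xi\|^2$. The map $\xi_\gamma\mapsto\check\xi_\gamma$, where $\check\xi_\gamma(\vartheta):=\int\exp(\mathbf i\vartheta^\top u)\xi_\gamma(u)du$, is an isomorphism onto $H^s$. We have
\[
\xi\circ g=\sum_{|\gamma|\le k}m_\gamma\check\xi_\gamma,\qquad m_\gamma(\vartheta):=\frac{(\mathbf i\vartheta)^\gamma}{\Lambda(\vartheta)} .
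\]
The functions $m_\gamma$ and all their derivatives are bounded, and $\sum_\gamma|m_\gamma|^2=1$. So $\xi\mapsto\xi\circ g$ is bounded into $H^s$. It is onto, as the choice $\check\xi_\gamma=\overline{m_\gamma}\phi$ shows. If $\xi\circ g=0$, then by Fourier inversion $\xi$ vanishes on the Schwartz functions, which are dense in $X$. Hence the map is an isomorphism. It remains to replace $v$ by $\Lambda v$ in \eqref{EqSob}.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmReLU}}
We use the normalized surface measure on $\Sm$. The operator $\mathcal Rv(z):=\int\rho(\vartheta^\top z)v(\vartheta)d\vartheta$ has the form $\mathcal R=\sum_\ell\lambda_\ell\Pi_\ell$, where
\begin{equation}\label{EqEig}
\lambda_\ell=0\ \text{ if }\ell\in\{k+2,k+4,\dots\},\qquad|\lambda_\ell|\asymp(1+\ell)^{-s}\ \text{ otherwise};
\end{equation}
see \cite[Appendix~D]{Bach2} and \cite[Section~3]{LMX}. The kernel $Z_\ell$ of $\Pi_\ell$ satisfies $\|Z_\ell(\vartheta,\cdot)\|^2_{L^2}=\operatorname{rank}\Pi_\ell\le C(1+\ell)^{m-1}$.

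\begin{proof}[Proof of Theorem~\ref{ThmReLU}]
Put $\theta_n:=(a_n,-b_n)/\|(a_n,b_n)\|$ and $h:=N^{-1/m}$. Let $Y$ be the space of all $F\in L^2(\Sm)$ with $F(-z)=(-1)^{k+1}F(z)$. Under the parametrization $z(u):=(u,1)/\sqrt{1+\|u\|^2}$ of the upper hemisphere, the surface measure is a multiple of $w_{(m+1)/2}\,du$. So $f\mapsto f^\sharp$ is a multiple of an isometry from $X$ onto $Y$. The map
\[
F\mapsto F^\flat,\qquad F^\flat(u):=(1+\|u\|^2)^{k/2}F(z(u)),
\]
is bounded from $L^2(\Sm)$ to $X$ and from $H^j(\Sm)$ to $H^j(U)$. It sends $f^\sharp$ to $f$, the homogeneous polynomials of degree $k$ bijectively onto $\mathcal P_k$, and $\rho(\theta_n^\top\cdot)$ to a positive multiple of the $n$-th neuron.

\emph{Step 1: Upper bounds.} Consider the feature map $g(\vartheta):=\rho(\vartheta^\top\cdot)=\sum_\ell\lambda_\ell Z_\ell(\vartheta,\cdot)$ in the Hilbert space $H^j(\Sm)$, with $r=t=2$. Since $s-j>m/2$, the series converges uniformly in $\vartheta$, so $g$ is continuous and bounded. If $p_\theta$ is the density of $\theta_1$, then $Ty=\mathcal R(p_\theta y)$ and $\|y\|_{L^2(\mu)}\asymp\|p_\theta y\|_{L^2}$. Truncating the series at $1+\ell\le L$ gives, for every $L>0$,
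\[
K(g(\vartheta),\tau)\le C\big(L^{-(s-j-m/2)}+\tau L^{m/2}\big).
\]
With $L=\tau^{-1/(s-j)}$, Corollary~\ref{CorEta} applies with $\eta=1-\frac m{2(s-j)}$, that is, with $\tau_N=h^{s-j}$.

Let $F\in H^j(\Sm)$ satisfy $\Pi_\ell F=0$ whenever $\lambda_\ell=0$. We estimate $K(F,\tau_N)$ by means of $p_\theta y=\sum_{h(1+\ell)\le1}\lambda_\ell^{-1}\Pi_\ell F$. Then \eqref{EqMain} and \eqref{EqEig} yield
\begin{equation}\label{EqSphere}
\big\|\dist_{H^j(\Sm)}\big(F,\linspan_{n\le N}g(\theta_n)\big)\big\|_\nu^2\le C\sum_\ell(1+\ell)^{2j}\min\{1,h(1+\ell)\}^{2(s-j)}\|\Pi_\ell F\|_{L^2}^2 .
\end{equation}
By \eqref{EqEig}, this applies to elements of $Y\cap H^j$ and to polynomials of degree at most $k$.

For (ii), extend $f$ boundedly to an element of $H^\beta(\R^m)$ supported in a fixed ball. Then $\|f^\sharp\|_{H^\beta(\Sm)}\le C\|f\|_{H^\beta(U)}$. For $F=f^\sharp$, the right-hand side of \eqref{EqSphere} is at most $Ch^{2(\beta-j)}\|F\|^2_{H^\beta}$. Applying $\flat$ proves (ii).

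For (i), let $j=0$, let $P$ attain the minimum in $\omega:=\omega_s(f,h)$, and put $F:=(f-P)^\sharp$. Then \eqref{EqSphere} gives
\[
\|\dist(f-P,V_N)\|_\nu\le C\omega,\qquad\|\dist(P,V_N)\|_\nu\le Ch^s\|P\|_X .
\]
Since $h^s\|f-P\|_X\le C\omega$, both upper bounds in (i) follow.

\emph{Step 2: Functionals that annihilate the network.} Write $\rho(a)=\rho_0(a)+a^k/2$ with $\rho_0(a):=\sgn(a)a^k/2$. The space $\mathcal P_k^\sharp$ is spanned by the functions $\sgn(z_{m+1})z^\gamma$ with $|\gamma|=k$, and
\[
(V_N+\mathcal P_k)^\sharp=\linspan_{n\le N}\rho_0(\theta_n^\top\cdot)+\mathcal P_k^\sharp .
\]
For $\xi\in Y$, parity gives $\mathcal R\xi(\vartheta)=\int\xi(z)\rho_0(\vartheta^\top z)dz$. This formula defines a $k$-homogeneous $C^k$-function on $\R^{m+1}\setminus\{0\}$, with
\[
\partial_\gamma\mathcal R\xi(\vartheta)=\frac{k!}2\int\xi(z)\sgn(\vartheta^\top z)z^\gamma dz\qquad(|\gamma|=k).
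\]
So $\xi\perp\mathcal P_k^\sharp$ if and only if all derivatives of $\mathcal R\xi$ of order $k$ vanish at the pole $(0,\dots,0,1)$. By Euler's identity, this is equivalent to the vanishing of all derivatives of order at most $k$ there. The latter property is preserved under multiplication by a smooth function on $\Sm$, extended homogeneously of degree zero. If it holds and in addition $\mathcal R\xi(\theta_n)=0$ for all $n\le N$, then $\xi\perp(V_N+\mathcal P_k)^\sharp$.

\emph{Step 3: Lower bound.} Let $\kappa_\ell:=\min\{1,h(1+\ell)\}^{2s}$ and $\xi:=\sum_\ell\kappa_\ell\Pi_\ell F\in Y$. The minimality of $P$ means that $\xi\perp\mathcal P_k^\sharp$. Hence $\langle\xi,f^\sharp\rangle=\omega^2$. By \eqref{EqEig}, the function $\phi:=\mathcal R\xi$ satisfies
\[
\|\phi\|^2_{H^s}+h^{-2s}\|\phi\|^2_{L^2}\le C\sum_\ell\big(1+(h(1+\ell))^{-2s}\big)\kappa_\ell^2\|\Pi_\ell F\|^2_{L^2}\le C\omega^2 .
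\]
Choose a finite smooth partition of unity on $\Sm$ such that the support of each member is mapped into $[-1,1]^m$ by the central projection of some open hemisphere onto $\R^m$. Almost surely, exactly one of $\pm\theta_n$ lies in such a hemisphere, and its image has a bounded density. We may thus apply Lemma~\ref{LemLocal}(ii) with $q=2$ to each piece of $\phi$. Adding the results gives a random smooth function $\chi$ on $\Sm$ with
\[
\chi(\pm\theta_n)=0\ \ (n\le N),\qquad\E[\chi\phi]=\phi,\qquad\E\|\chi\phi\|^2_{H^s}\le C\omega^2 .
\]
Since $\phi\in Y$, these properties persist when $\chi$ is replaced by its even part, and then $\chi\phi\in Y$.

By \eqref{EqEig}, $\mathcal R$ is an isomorphism from $Y$ onto $Y\cap H^s$. The random function $\tilde\xi:=\mathcal R^{-1}(\chi\phi)$ has mean $\xi$ and satisfies $\|\tilde\xi\|_2\le C\omega$. By Step~2, it is orthogonal to $(V_N+\mathcal P_k)^\sharp$. Therefore
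\[
\omega^2=\E\langle\tilde\xi,f^\sharp\rangle\le C\omega\,\|\dist(f,V_N+\mathcal P_k)\|_2 .
\]
This is the lower bound for $\nu=2$. The other moments follow from \eqref{EqHolder} and Step~1. Finally, $\dist(f,V_N)\ge\dist(f,V_N+\mathcal P_k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach2} F.~Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18(19) (2017).

\bibitem{Bach} F.~Bach, On the equivalence between kernel quadrature rules and random feature expansions, \emph{J. Mach. Learn. Res.} 18(21) (2017).

\bibitem{BGG} G.~Ballarin, L.~Gonon, and L.~Grigoryeva, Statistical inference with ill-conditioned random weight neural network sieves, arXiv:2611.26410.

\bibitem{BBM} P.~L.~Bartlett, O.~Bousquet, and S.~Mendelson, Local Rademacher complexities, \emph{Ann. Statist.} 33 (2005).

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, 1976.

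\bibitem{CLW} H.~Chen, J.~Long, and L.~Wu, A duality framework for analyzing random feature and two-layer neural networks, arXiv:2305.05642.

\bibitem{CLP} J.~Chen, Y.~Luo, and X.~Peng, A convergence analysis of the random feature method for linear PDEs, arXiv:2611.20951.

\bibitem{CM} D.~Cioranescu and F.~Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997.

\bibitem{Darges} J.~E.~Darges, On high probability of universal approximation in random basis expansions with non-continuous weight sampling, arXiv:2607.16551.

\bibitem{FS} S.~Fischer and I.~Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, \emph{J. Mach. Learn. Res.} 21 (2020).

\bibitem{GGO} L.~Gonon, L.~Grigoryeva, and J.-P.~Ortega, Approximation bounds for random neural networks and reservoir systems, \emph{Ann. Appl. Probab.} 33 (2023).

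\bibitem{Hajek} J.~H\'ajek, Asymptotic normality of simple linear rank statistics under alternatives, \emph{Ann. Math. Statist.} 39 (1968).

\bibitem{HT} J.~He and Z.~Tian, Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks, arXiv:2606.24795.

\bibitem{HH} S.~Heinrich and A.~Hinrichs, On the randomized complexity of Banach space valued integration, \emph{Studia Math.} 223 (2014).

\bibitem{Krieg} D.~Krieg, Optimal Monte Carlo methods for $L^2$-approximation, \emph{Constr. Approx.} 49 (2019).

\bibitem{KNS} D.~Krieg, E.~Novak, and M.~Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, \emph{Math. Comp.} 91 (2022).

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LMX} X.~Liu, T.~Mao, and J.~Xu, Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks, arXiv:2505.00351.

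\bibitem{LMSX} Y.~Liu, T.~Mao, J.~W.~Siegel, and J.~Xu, Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere, arXiv:2611.00656.

\bibitem{Mak} Y.~Makovoz, Random approximants and neural networks, \emph{J. Approx. Theory} 85 (1996).

\bibitem{MX} T.~Mao and J.~Xu, Sharp lower bounds for linearized ReLU$^k$ approximation on the sphere, arXiv:2510.04060.

\bibitem{MS} V.~D.~Milman and G.~Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, Lecture Notes in Math. 1200, Springer, 1986.

\bibitem{MY} P.~Ming and H.~Yu, Spectral convergence of random feature method in multiple dimensions, arXiv:2609.03401.

\bibitem{NS} A.~Neufeld and P.~Schmocker, Universal approximation property of Banach space-valued random feature models including random neural networks, arXiv:2312.08410.

\bibitem{Pisier} G.~Pisier, Holomorphic semi-groups and the geometry of Banach spaces, \emph{Ann. of Math.} 115 (1982).

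\bibitem{RR07} A.~Rahimi and B.~Recht, Random features for large-scale kernel machines, \emph{Advances in Neural Information Processing Systems} 20, 2007.

\bibitem{RR08} A.~Rahimi and B.~Recht, Uniform approximation of functions with random bases, \emph{46th Allerton Conference on Communication, Control, and Computing}, 2008.

\bibitem{SX} J.~W.~Siegel and J.~Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024).

\bibitem{SGT} Y.~Sun, A.~Gilbert, and A.~Tewari, On the approximation properties of random ReLU features, arXiv:1810.04374.

\bibitem{Tri} H.~Triebel, \emph{Theory of Function Spaces II}, Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
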